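# Tight Uniform Error Bounds for Sparse Kernel Discriminants from Empirical Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve the generalisation bound of Diethe, Hussain, Hardoon and Shawe-Taylor for Matching Pursuit Kernel Fisher Discriminant Analysis (MPKFDA). Take $m$ i.i.d. examples in a feature space of dimension $d\le\infty$, and fix $k$, $\beta$ and $\rho\ge1$. Consider the hyperplanes whose weight vector is spanned by $k$ examples, whose plug-in Cantelli error estimate is at most $\beta$, and whose distance from the empirical mean is at least $R/\sqrt\rho$, where $R$ is the radius of the support. With probability $1-\delta$ all of them have error at most $\beta+O(\sqrt{\beta\Gamma}+\Gamma)$, where

$$m\Gamma=\min\Big\{k\ln\Big(1+\frac mk\Big),\ \rho\ln\Big(1+\min\Big\{\frac d\rho,\frac m\rho,\frac1\beta\Big\}\Big)\Big\}+\ln\frac1\delta .$$

The case $\rho=\infty$ needs no assumption on the distribution. For $0<\beta\le1/4$, $\rho\ge4$ and $e^{-m}\le\delta\le e^{-38}$, we prove that no bound valid for all these hyperplanes improves this excess by more than an absolute constant factor. When $d\ge\ln m$ the parameters may be chosen from the data, which gives a bound for MPKFDA.

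## 1 INTRODUCTION

Fisher's discriminant [Fisher, 1936] separates two classes using their means and covariances. Its kernel form [Mika et al., 1999] generally involves every training example in every prediction. Diethe et al. [2009] reduced this cost with MPKFDA, which selects $k$ of the $m$ examples greedily and works in their span.

Their main theorem starts from Cantelli's inequality, which bounds the probability of a halfspace through a mean and a variance and underlies the minimax classifier of Lanckriet et al. [2003]. They estimate both moments as in Shawe-Taylor and Cristianini [2003], and account for the choice of basis by sample compression [Littlestone and Warmuth, 1986]. The result exceeds the plug-in estimate $\beta$ by a term of order $\rho\sqrt{k\ln(em/k)/m}$, where $\rho$ is the squared ratio of the radius of the data to the distance between the mean and the hyperplane. This term requires bounded data and does not shrink with $\beta$.

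We determine the correct order of the excess, in the range stated in the abstract. It is $\sqrt{\beta\mathcal D/m}+\mathcal D/m$ plus a confidence term, where

$$\mathcal D=\min\{k\ln(1+m/k),\ \rho\ln(1+n_*/\rho)\},\qquad n_*=\min\{d,m,\rho/\beta\}. \tag{1}$$

In particular $\mathcal D\le d$. The proof does not estimate the moments. It shows that a bad hyperplane gives a certain semidefinite programme a small value, and that a regularised solution of this programme is stable when an example is deleted.

Earlier moment-based analyses include Shawe-Taylor and Cristianini [2003], whose excess has order $\rho/\sqrt m$, and its development by Cousins and Shawe-Taylor [2017]. Saw et al. [1984] and Stellato et al. [2017] allow unbounded data, but treat a single interval or ellipsoid on average over the sample. The strongest competitors come from general theory. Each of the following yields an excess $\sqrt{\beta E/m}+E/m$ for our hyperplanes.

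| Method | Order of $E$ |
|---|---|
| Relative VC bounds [Li et al., 2001] | $d\ln(e\min\{1/\beta,m/d\})$, for $d\le m$ |
| The same, with a union bound over bases | $k\ln(em/k)$ |
| Smooth losses [Srebro et al., 2010] | $\rho\ln^3m$ |
| Matrix concentration [Tropp, 2015] | roughly $\rho\ln(2n_*/\delta)$ |

The order of the first term in (1) therefore follows from standard tools. For that term we add an explicit bound, whose leading constant is optimal when $0<\beta\le1/m$ and $m/k\to\infty$. The second term and the matching lower bound are, to our knowledge, new. For example, if $k=d=\rho=\sqrt m$ and $\beta\le m^{-1/2}$, the table gives at best $\ln m/\sqrt m$, whereas we obtain $1/\sqrt m$. Kontorovich and Larsen [2026] show that the logarithm in the first row is unavoidable when a halfspace is judged by its training error, so removing it requires the moments. Larsen and Schalburg [2025] prove a tight margin bound with a factor analogous to our $\ln(1/\beta)$. Its leading term is the margin loss, which the moments bound only by a quantity larger than $\beta$.

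Section 2 fixes notation, and Section 3 recalls the algorithm and its original bound. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 PRELIMINARIES

The sample $S$ consists of $m$ i.i.d. points, mapped by $\phi$ into a separable Hilbert space of dimension $1\le d\le\infty$. Its empirical mean and covariance, both normalised by $m$, are $\hat\mu$ and $\hat\Sigma$. For an index set $\mathbf i$, the corresponding subsample is $S_{\mathbf i}$. For a hyperplane $h=(w,b)$ with $\|w\|=1$, put

$$\hat\gamma=b-\langle w,\hat\mu\rangle,\quad \hat\sigma^2=\langle w,\hat\Sigma w\rangle,\quad \hat\beta=\frac{\hat\sigma^2}{\hat\sigma^2+\hat\gamma^2},\quad \operatorname{err}(h)=P(\langle w,\phi(x)\rangle\ge b).$$

Let $1\le k\le m$, $\beta\in[0,1]$ and $\rho\in[1,\infty]$. We call $h$ **$(k,\beta,\rho)$-admissible** if $w$ lies in the span of at most $k$ training feature vectors and

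$$\hat\gamma>0,\qquad\hat\beta\le\beta,\qquad R^2/\hat\gamma^2\le\rho .$$

For finite $\rho$ we assume $\|\phi(x)\|\le R$. For $\rho=\infty$ we drop both this assumption and the last condition. The hypothesis $\hat\gamma\ge\sqrt{\alpha/(1-\alpha)}\,\hat\sigma$ of Diethe et al. corresponds to $\beta=1-\alpha$.

Let $L(s,n)=s\ln(1+n/s)$ and $L(\infty,n)=n$, so that $\mathcal D=\mathcal D(k,\beta,\rho)=\min\{L(k,m),L(\rho,n_*)\}$. The function $L$ is nondecreasing in both arguments, and

$$L(2s,2n)=2L(s,n),\qquad \min\{s,n\}\ln2\le L(s,n)\le n. \tag{2}$$

We write $\operatorname{kl}$ for the Bernoulli relative entropy and put $\operatorname{kl}^{-1}(u,c)=\sup\{p\in[u,1]:\operatorname{kl}(u\|p)\le c\}$, with value $1$ if $u\ge1$. Since $\operatorname{kl}(u\|p)\ge(\sqrt p-\sqrt u)^2$,

$$\sqrt{\operatorname{kl}^{-1}(u,c)}\le\sqrt u+\sqrt c. \tag{3}$$

For a random vector $z$ with i.i.d. copies $z_1,\dots,z_m$, define

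$$\ell(v)=\mathbb E\min\{1,\langle v,z\rangle^2\},\qquad\hat\ell(v)=\frac1m\sum_{i=1}^m\langle v,z_i\rangle^2 .$$

Only the population loss is truncated. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$.

## 3 ALGORITHM

MPKFDA runs for $k$ rounds. Each round selects the kernel column with the largest Fisher ratio and deflates the kernel matrix. A Fisher discriminant is then trained in the span of the selected examples $S_{\mathbf i}$. Our analysis, like the original one, uses only the fact that $w$ lies in this span.

With the moments computed on $S\setminus S_{\mathbf i}$, Theorem 4.4 of Diethe et al. [2009] bounds $P(\langle w,\phi(x)\rangle>b)$ by

$$\frac{\hat\sigma^2+B}{\hat\sigma^2+B+(\hat\gamma-A)^2}. \tag{4}$$

Here $A$ and $B$ have orders $R\xi$ and $R^2\xi$, where $\xi^2=(k\ln(em/k)+\ln(m/\delta))/(m-k)$. If $A\le\hat\gamma$ and $\hat\beta\le1/2$, then (4) exceeds $\hat\beta$ by at least $B/(4\hat\gamma^2+2B)$, which has order $\min\{1,\xi R^2/\hat\gamma^2\}$.

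## 4 GENERALISATION ERROR ANALYSIS

We prove three lemmas, deduce a bound for linear functions, and then apply it to sparse hyperplanes and to MPKFDA.

### 4.1 PRELIMINARIES

The first lemma is the classical square-loss form of Cantelli's inequality, which Wu et al. [2021] also use for generalisation bounds.

**Lemma 4.1** (From hyperplanes to linear functions). *Let $z=(\phi(x)/R,1)/\sqrt2$, taking $R=1$ if $\rho=\infty$. For every hyperplane $h$ with $\hat\gamma>0$ there is a vector $v$, whose first component is a multiple of $w$, with $\hat\ell(v)=\hat\beta$ and $\operatorname{err}(h)\le\ell(v)$. If $\|\phi(x)\|\le R$ and $\max\{1,R^2/\hat\gamma^2\}\le\rho<\infty$, then also $\|z\|\le1$ and $\|v\|^2\le4\rho$.*

*Proof.* Put $t=(1-\hat\beta)/\hat\gamma$ and $v=\sqrt2\,(Rtw,\,1-tb)$. Then $\langle v,z\rangle=1+t(\langle w,\phi(x)\rangle-b)$, which is at least $1$ on the error event. Moreover

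$$\hat\ell(v)=1-2t\hat\gamma+t^2(\hat\sigma^2+\hat\gamma^2)=\hat\beta .$$

Finally, $Rt\le\sqrt\rho$ and $|1-tb|=|\hat\beta-t\langle w,\hat\mu\rangle|\le\hat\beta+(1-\hat\beta)\sqrt\rho\le\sqrt\rho$. $\square$

The second lemma turns a leave-one-out inequality into an exponential tail. Related deletion arguments appear in scenario optimisation [Campi and Garatti, 2008], in stable compression [Bousquet et al., 2020] and in the analysis of the SVM [Hanneke and Kontorovich, 2026]. We write $T^{-i}$ for the sequence $T$ without its $i$th entry.

**Lemma 4.2** (Deletion). *Let $0<u<p<1$. Let $g(z,T)\in[0,1]$ be measurable, with $\mathbb E_z\,g(z,T)\ge p$ for every finite sequence $T$. For $0\le j\le m$, let $\mathcal A_j$ be a measurable set of sequences of length $j$. Suppose that every $T=(z_1,\dots,z_j)\in\mathcal A_j$ satisfies*

$$T^{-i}\in\mathcal A_{j-1}\ \text{ for all } i,\qquad\sum_{i=1}^jg(z_i,T^{-i})\le mu .$$

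*Then $P(\mathcal A_m)\le\exp(-m\operatorname{kl}(u\|p))$ under i.i.d. sampling.*

*Proof.* Put $U=mu$. The hypotheses give

$$(j-U)\mathbf 1[T\in\mathcal A_j]\le\sum_{i=1}^j\mathbf 1[T^{-i}\in\mathcal A_{j-1}]\,\big(1-g(z_i,T^{-i})\big).$$

Since $z_i$ is independent of $T^{-i}$, taking expectations yields $(j-U)P(\mathcal A_j)\le j(1-p)P(\mathcal A_{j-1})$.

On $[U/p,\infty)$ let $F(s)=s\operatorname{kl}(U/s\|p)$. Then $F(U/p)=0$, and $F'(s)=\ln\frac{1-U/s}{1-p}$ is nonnegative and increasing. For $j>U/p$ we have just shown that $P(\mathcal A_j)\le e^{-F'(j)}P(\mathcal A_{j-1})$. The result follows because

$$\sum_{U/p<j\le m}F'(j)\ge\int_{U/p}^mF'(s)\,ds=m\operatorname{kl}(u\|p).\qquad\square$$

We now construct $g$, with $z$ finite-dimensional. The set

$$\mathcal C=\{W\succeq0:\ \mathbb E\min\{1,z^\top Wz\}\ge p\}$$

is closed and convex, and adding a positive semidefinite matrix preserves membership. It does not depend on the sample. Suppose that it is nonempty. Given $\eta,\nu>0$, $\omega_0\ge0$ and $\tau\in\{0,1\}$, let $\psi$ satisfy

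$$\psi'(x)=\nu-\int_0^1\frac{ds}{x+\tau s},\qquad\text{so that}\qquad\psi''(x)=\frac1{x(x+\tau)}, \tag{5}$$

and extend $\psi$ to $0$ by its limit. For a finite sequence $T$, put $C_T=\sum_{z\in T}zz^\top$ and

$$W_T=\operatorname*{arg\,min}_{W\in\mathcal C}\ \langle C_T,W\rangle+\eta\operatorname{tr}\psi(W+\omega_0I),\qquad g(z,T)=\min\{1,z^\top W_Tz\}. \tag{6}$$

The objective is lower semicontinuous, strictly convex where finite, and coercive uniformly in $C_T$. Hence $W_T$ exists, is unique and is continuous in $T$. Also $W_T+\omega_0I\succ0$, because $W_T+sI\in\mathcal C$ for $s>0$ and $\psi'(0+)=-\infty$. By construction, $\mathbb E_z\,g(z,T)\ge p$.

For $\tau=0$ the regulariser is the log-determinant barrier plus a trace term. Barriers were applied to sample covariances, under moment assumptions, by Srivastava and Vershynin [2013]. For $\tau=1$ the regulariser comes from the Bose–Einstein entropy, which Minervini et al. [2026] study in semidefinite optimisation. The next proof begins with the usual comparison of two regularised minimisers [Bousquet and Elisseeff, 2002].

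**Lemma 4.3** (Stability). *Let $T+z$ be $T$ with $z$ appended, and put $g=g(z,T)$ and $t=z^\top W_{T+z}z$.*

1. *If $\tau=\omega_0=0$, then $g\le(1+1/\eta)t$.*
2. *If $\tau=1$, $\omega_0\le1$ and $\|z\|\le1$, then $g\le t+3(g+\omega_0)/\eta$.*

*Proof.* We may assume $g>t$, so $z\ne0$. For positive definite $A$ and $B$,

$$\langle B^{-1}-A^{-1},A-B\rangle\ge\frac{(z^\top Az-z^\top Bz)^2}{(z^\top Az)(z^\top Bz)}. \tag{7}$$

To see this, let $\chi(\theta)=\theta+1/\theta-2$, which is convex and nonnegative. The left side is $\sum_j\chi(\theta_j)$, where the $\theta_j$ are the eigenvalues of $B^{-1/2}AB^{-1/2}$. The right side is $\chi(z^\top Az/z^\top Bz)$, and this ratio lies between the smallest and largest $\theta_j$.

Let $X=W_T+\omega_0I$, $Y=W_{T+z}+\omega_0I$, $x=z^\top Xz$ and $y=z^\top Yz$, so that $x>y>0$. The optimality conditions in (6) give

$$\langle C_T+\eta\psi'(X),Y-X\rangle\ge0,\qquad\langle C_T+zz^\top+\eta\psi'(Y),X-Y\rangle\ge0 .$$

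Add them, use (5), and apply (7) to $X+\tau sI$ and $Y+\tau sI$. Since $\tau\|z\|^2\le\tau$,

$$\frac{x-y}\eta\ge\langle\psi'(X)-\psi'(Y),X-Y\rangle\ge\int_0^1\frac{(x-y)^2\,ds}{(x+\tau s)(y+\tau s)}=(x-y)\big(\psi'(x)-\psi'(y)\big).$$

With $\zeta=\omega_0\|z\|^2$ we have $y=t+\zeta$ and $x\ge g+\zeta$. Therefore

$$\int_{t+\zeta}^{g+\zeta}\frac{ds}{s(s+\tau)}\le\frac1\eta .$$

In case 1 this reads $1/t-1/g\le1/\eta$, so $g\le t(1+g/\eta)\le t(1+1/\eta)$. In case 2 the integrand is at least $1/(3(g+\omega_0))$. $\square$

### 4.2 BOUND FOR LINEAR FUNCTIONS

**Theorem 4.4** (Truncated second moments). *Let $z$ be any random vector in a separable Hilbert space of dimension at most $n$, where $1\le n\le\infty$. Fix $a\ge0$ and $\delta\in(0,1)$. In each case below, with probability at least $1-\delta$, every vector $v$ described satisfies*

$$\ell(v)\le\operatorname{kl}^{-1}\Big(u,\frac{\ln(1/\delta)}m\Big),\qquad u=\big(\sqrt a+\sqrt{D/m}\big)^2 .$$

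*(a) Fix $\lambda,D>0$. Take all $v$ with $\hat\ell(v)+\lambda\|v\|^2\le a$, provided the Gram matrix $K$ of $z_1,\dots,z_m$ satisfies $\operatorname{tr}K(K+m\lambda I)^{-1}\le D$.*

*(b) Let $D=n<\infty$. Take all $v$ with $\hat\ell(v)\le a$.*

*(c) Suppose $\|z\|\le1$. Fix $Q>0$, and let $\omega=\max\{a,Q/m,Q/n\}$ and $D=24Q(1+\ln(1+1/\omega))$. Take all $v$ with $\hat\ell(v)\le a$ and $\|v\|^2\le Q$.*

*Proof.* We may assume $u<1$. It suffices to show, for $u<p<1$, that the probability that some such $v$ has $\ell(v)>p$ is at most $e^{-m\operatorname{kl}(u\|p)}$.

*Reductions.* This bound is continuous in $a$, so we may work at a slightly larger level $\tilde a$ and let $\tilde a\downarrow a$. In particular we may assume $a>0$. Case (b) follows from (a) at level $\tilde a$ by letting $\lambda\downarrow0$, since the trace is at most $n$.

If the space is infinite-dimensional, project $z$ and $v$ onto the first $N$ vectors of an orthonormal basis. Norms and the trace in (a) do not increase, while $\ell$ and $\hat\ell$ converge as $N\to\infty$. A violating vector at level $a$ therefore gives one at level $\tilde a$ for all large $N$. By Fatou's lemma it suffices to treat finite-dimensional spaces, keeping $n=\infty$ as the upper bound on their dimension.

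*The events.* Let $\mathcal A_j$ consist of the sequences $T$ of length $j$ for which some $v$ with $\ell(v)\ge p$ satisfies

- in case (a), $v^\top(C_T+m\lambda I)v\le ma$ and $\operatorname{tr}C_T(C_T+m\lambda I)^{-1}\le D$;
- in case (c), $v^\top C_Tv\le ma$ and $\|v\|^2\le Q$, the entries of $T$ ranging over the unit ball.

These sets are closed, deletion maps $\mathcal A_j$ into $\mathcal A_{j-1}$, and $\mathcal A_m$ contains the event to be bounded. Any witness $v$ has $vv^\top\in\mathcal C$, so we may assume $\mathcal C\neq\emptyset$.

Fix $T\in\mathcal A_j$ with witness $v$. Put $g_i=g(z_i,T^{-i})$ and $t_i=z_i^\top W_Tz_i$, so that $\sum_it_i=\langle C_T,W_T\rangle$. By Lemma 4.2, it remains to choose the parameters of (6), independently of $T$, so that $\sum_ig_i\le mu$.

*Case (a).* Take $\tau=\omega_0=0$, $\eta=\sqrt{ma/D}$ and $\nu=m\lambda/\eta$. Let $B=C_T+m\lambda I$. The gradient $G=B-\eta W_T^{-1}$ satisfies $\langle G,W-W_T\rangle\ge0$ for all $W\in\mathcal C$. Taking arbitrary $W\succeq W_T$ shows that $G\succeq0$, and hence $W_T\succeq\eta B^{-1}$. Taking $W=vv^\top$ then gives

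$$\langle C_T,W_T-\eta B^{-1}\rangle\le\langle B,W_T-\eta B^{-1}\rangle=\langle G,W_T\rangle\le v^\top Gv\le ma .$$

Thus $\sum_it_i\le ma+\eta D$. By Lemma 4.3,

$$\sum_ig_i\le(1+1/\eta)(ma+\eta D)=mu .$$

*Case (c).* Take $\tau=1$, $\nu=\ln(1+1/\omega)$ and

$$\psi(x)=x\ln\frac x\omega-(1+x)\ln\frac{1+x}{1+\omega}.$$

Then $\psi\ge0$, $\psi(\omega)=0$, $\psi(0)\le\omega$ and $\psi'\le\nu$. We choose the shift as follows.

- If $\omega=Q/n$, take $\omega_0=0$. Then $\operatorname{tr}\psi(vv^\top)\le n\omega+\nu Q=Q(1+\nu)$.
- Otherwise take $\omega_0=\omega=\max\{a,Q/m\}$. Then $\operatorname{tr}\psi(vv^\top+\omega I)=\psi(\omega+\|v\|^2)\le\nu Q$.

In both cases $\omega_0\le u<1$, and comparing $W_T$ with $vv^\top$ in (6) gives $\sum_it_i\le ma+\eta D/24$.

Choose $\eta=3/\varepsilon$ with $\varepsilon=\frac14\sqrt{D/(mu)}\le\frac14$. Then $\eta D/(24m)=2\varepsilon u$, and $a+4\varepsilon u=a+\sqrt{uD/m}\le u$. For $\bar g=\frac1m\sum_ig_i$, Lemma 4.3 gives

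$$\bar g\le a+2\varepsilon u+\varepsilon(\bar g+u).$$

Hence $(1-\varepsilon)\bar g\le a+3\varepsilon u\le(1-\varepsilon)u$, as required. $\square$

### 4.3 BOUND FOR SPARSE KERNEL DISCRIMINANTS

**Theorem 4.5** (main). *Let $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$.*

*(i) For fixed $k,\beta,\rho$, every $(k,\beta,\rho)$-admissible hyperplane satisfies*

$$\sqrt{\operatorname{err}(h)}\le\sqrt\beta+16\sqrt{\frac{\mathcal D}m}+\sqrt{\frac{\ln(1/\delta)}m}.$$

*(ii) Fix $k<m$ and $\beta$, and let the distribution be arbitrary. For every index set $\mathbf i$ of size $k$, every hyperplane with $w$ in the span of $\phi(S_{\mathbf i})$ whose moments on $S\setminus S_{\mathbf i}$ give $\hat\gamma>0$ and $\hat\beta\le\beta$ satisfies*

$$\operatorname{err}(h)\le\operatorname{kl}^{-1}\Bigg(\bigg(\sqrt\beta+\sqrt{\frac{k+1}{m-k}}\bigg)^2,\ \frac{\ln\binom mk+\ln(1/\delta)}{m-k}\Bigg).$$

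*(iii) Suppose $d\ge\ln m$. With an absolute constant $C$, simultaneously for all $k,\beta,\rho$, every $(k,\beta,\rho)$-admissible hyperplane satisfies*

$$\sqrt{\operatorname{err}(h)}\le\sqrt\beta+C\sqrt{\frac{\mathcal D}m}+\sqrt{\frac{2\ln(1/\delta)}m}.$$

*Proof.* By Lemma 4.1 it suffices to bound $\ell(v)$ for vectors $v$ with a $k$-sparse first component, empirical loss at most $\beta$, and $\|v\|^2\le4\rho$.

(ii) Fix $\mathbf i$ and condition on $S_{\mathbf i}$. The remaining $m-k$ points are i.i.d. Projecting $\phi(x)$ onto the span of $\phi(S_{\mathbf i})$ leaves $\langle v,z\rangle$ unchanged and places $z$ in dimension at most $k+1$. Apply Theorem 4.4(b) with failure probability $\delta/\binom mk$, and take a union bound over $\mathbf i$.

(i) We prove the bound separately with each term of $\mathcal D$ in place of $\mathcal D$. Which term is smaller does not depend on the sample, so no union bound is needed.

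*The term $L(k,m)$.* The claim is trivial for $k=m$. Otherwise, the empirical loss on $S\setminus S_{\mathbf i}$ is at most $m\beta/(m-k)$. The argument for (ii) at this level, together with (3), gives

$$\sqrt{(m-k)\ell(v)}\le\sqrt{m\beta}+\sqrt{k+1}+\sqrt{\ln\tbinom mk}+\sqrt{\ln(1/\delta)}.$$

Since $\ell(v)\le1$, we have $\sqrt{m\ell(v)}\le\sqrt{(m-k)\ell(v)}+\sqrt k$. Also $k\le1.45L(k,m)$ and $\ln\binom mk\le k+L(k,m)$. This proves the bound with constant $5$.

*The term $L=L(\rho,n_*)$.* If $n_*<\rho$, then $n_*=\min\{d,m\}\le1.45L$. The claim is then trivial if $n_*=m$, and otherwise follows from Theorem 4.4(b) with $D=d+1\le3L$. If $n_*\ge\rho$, apply Theorem 4.4(c) with $a=\beta$, $Q=4\rho$ and $n=d+1$. Here $1/\omega\le n_*/\rho$ and $\rho\le1.45L$, so $D\le96(\rho+L)\le256L$. In both cases (3) completes the argument.

(iii) Let $J=\lceil\log_2m\rceil$. We apply the two bounds from (i) at the levels $\beta=2^{-j}$, $0\le j\le J$. The first is used for every $k$, and the second for every $\rho\in\{1,\dots,\min\{d,m\}\}\cup\{\infty\}$. For unbounded data only $\rho=\infty$ is used.

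Let $E$ be the value of $L$ in one such instance. Since $d\ge\ln m$,

$$E\ge\ln(1+\min\{d,m,2^j\})\ge\ln(1+\max\{1,j/3\}).$$

By (2), also $E\ge k\ln2$ for the first bound, and $E\ge\rho\ln2$ for the second when $\rho$ is finite. Hence $\sum e^{-C_1E}\le1$ over all instances, for an absolute constant $C_1$. Give each instance failure probability $\delta e^{-C_1E}$. This increases only the constant in front of $\sqrt{E/m}$.

Now take arbitrary parameters. Rounding $\rho$ up to the grid at most doubles $\mathcal D$, by (2). If $\beta\ge2^{-J}$, choose $j$ with $2^{-j}\le\beta<2^{1-j}$, and apply the grid bound to $cv$, where $c^2=2^{-j}/\beta>1/2$. This at most doubles $\mathcal D$ again. Since $\ell(cv)\ge c^2\ell(v)$, dividing by $c$ proves the claim. If $\beta<2^{-J}$, use the level $2^{-J}$. This does not increase $\mathcal D$ and adds at most $m^{-1/2}$, which is absorbed because $\mathcal D\ge\ln2$. $\square$

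Part (ii) uses the same empirical moments as (4). Its excess is $O(\sqrt\beta\,\xi+\xi^2)$ in place of $\xi R^2/\hat\gamma^2$, and it involves no radius. The proof for the term $L(\rho,n_*)$ does not use sparsity, so that bound also covers the full kernel Fisher discriminant.

We now pass to two classes. Proposition 4.5 of Diethe et al. takes the larger of two class bounds, whereas the following result has the average of the two plug-in estimates as its leading term.

**Proposition 4.6.** *Suppose $d\ge\ln m$. Let MPKFDA return $\operatorname{sgn}(\langle w,\phi(x)\rangle-b)$ with $\|w\|=1$ and $k$ basis vectors, where $k$ may depend on the data. For $y=\pm1$, compute $\hat\gamma^y$ and $\hat\beta^y$ for the hyperplane $(-yw,-yb)$ on the $m^y$ examples of class $y$. Put*

$$\bar\beta=\frac{m^+\hat\beta^++m^-\hat\beta^-}m,\qquad\bar\rho=\max\Big\{1,\frac{R^2}{(\hat\gamma^+)^2},\frac{R^2}{(\hat\gamma^-)^2}\Big\},$$

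*with $\bar\rho=\infty$ for unbounded data. There is an absolute constant $C$ such that, with probability at least $1-\delta$, whenever both classes occur and $\hat\gamma^\pm>0$, the generalisation error $\epsilon$ satisfies*

$$\sqrt\epsilon\le\sqrt{\bar\beta}+C\sqrt{\frac{\mathcal D(k,\bar\beta,\bar\rho)}m}+\sqrt{\frac{2\ln(1/\delta)}m}.$$

*Proof.* Lemma 4.1 gives a vector $v^y$ for each class. Use the random vector $(\mathbf 1[y=1]z,\ \mathbf 1[y=-1]z)$ and the weight vector $v=(v^+,v^-)$. Then $\hat\ell(v)=\bar\beta$, $\epsilon\le\ell(v)$ and $\|v\|^2\le8\bar\rho$. Both halves of $v$ use the same $k$ examples. The proof of Theorem 4.5(iii) therefore applies with dimensions $2(k+1)$ and $2(d+1)$ and with $Q=8\rho$, which changes only $C$. $\square$

## 5 LOWER BOUNDS

We use the familiar device of finding atoms that the sample under-represents, as in Kontorovich and Larsen [2026]. To meet the sparsity constraint, we add short vectors that point towards groups of atoms.

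**Lemma 5.1.** *Let $a>0$, $t\ge1$ and $q=(\sqrt a+\sqrt{t/m})^2\le1/2$. Then $P(\operatorname{Bin}(m,q)<ma)>e^{-38t}$.*

*Proof.* Call this probability $\pi$, and let $q_1=(a-\sqrt{a/m})_+$. Under $\operatorname{Bin}(m,q_1)$ the event has probability at least $1/2$, by Cantelli's inequality. Since $0\le q-q_1\le3\sqrt{tq/m}$,

$$m\operatorname{kl}(q_1\|q)\le\frac{m(q-q_1)^2}{q(1-q)}\le18t .$$

Data processing gives $18t\ge\frac12\ln(1/\pi)-\ln2$. Hence $\pi\ge e^{-36t}/4>e^{-38t}$. $\square$

**Theorem 5.2** (Optimality). *There is an absolute constant $c>0$ with the following property. Let $1\le k\le m$, $1\le d\le\infty$, $4\le\rho\le\infty$, $0<\beta\le1/4$ and $e^{-m}\le\delta\le e^{-38}$. There is a distribution on the unit ball of a $d$-dimensional space for which, with probability greater than $\delta$, some $(k,\beta,\rho)$-admissible hyperplane has*

$$P(\langle w,\phi(x)\rangle>b)\ge\beta+c\big(\sqrt{\beta\Gamma}+\Gamma\big),\qquad\Gamma=\frac{\mathcal D+\ln(1/\delta)}m .$$

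*Proof.* If $\rho=\infty$, replace it by $m$, which changes $\mathcal D$ by at most a constant factor. It suffices to treat the two summands of $\Gamma$ separately and use the construction for the larger one.

*A common step.* Both distributions are finitely supported on unit vectors and on *pointers* of length $O(\varepsilon)$, with masses independent of $\varepsilon$. We shall find a $k$-sparse vector $v$ with $\|v\|^2\le\rho/2$ whose inner product with each of the unit vectors is $0$ or $1$. The value $1$ will be taken on a fraction $\hat q<\beta$ of the sample. For the hyperplane $(v,1-\varepsilon)/\|v\|$, as $\varepsilon\to0$,

$$\hat\beta\to\hat q<\beta,\qquad\hat\gamma\to\frac{1-\hat q}{\|v\|}>\frac1{\sqrt\rho}.$$

There are finitely many possible samples, so a single small $\varepsilon>0$ makes all these hyperplanes admissible.

*The confidence term.* Put $t=\ln(1/\delta)/38$ and $q=(\sqrt\beta+\sqrt{t/m})^2\le1/2$. Give mass $q$ to a unit vector $e_0$ and mass $1-q$ to $\varepsilon e_0$. Take $v=e_0$, which is spanned by any example. By Lemma 5.1, $\hat q<\beta$ with probability greater than $\delta$, and the error is $q=\beta+2\sqrt{\beta t/m}+t/m$.

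This also proves the theorem when $\mathcal D$ is bounded by an absolute constant. From now on let $\theta=e^{-50}$ and assume $\mathcal D\ge128/\theta^2$.

*Parameters.* Put

$$x=\frac{n_*}\rho,\qquad t=\max\{1,\theta\ln(1+x)\},\qquad N=\lceil e^{44t}\rceil,\qquad s_0=\min\Big\{\frac\rho4,\frac{\theta\mathcal D}t\Big\}.$$

Since $\ln(1+x)\le\mathcal D\le\rho\ln(1+x)$, we have $s_0\ge1$ and $s_0t\ge\theta\mathcal D/4$. Let $k_0=\min\{k,\lfloor s_0\rfloor\}$, $r=\lfloor s_0/k_0\rfloor$ and $s=k_0r$. Then $s_0/2\le s\le s_0$, so

$$\theta\mathcal D/8\le st\le\theta\mathcal D. \tag{8}$$

Moreover $N\le e^{45t}\le e^{45}\sqrt{1+x}$. The inequalities $\sqrt{1+x}\,\ln(1+x)\le x\le1/\beta$ now give

$$stN\le n_*/100,\qquad\theta\beta N\le1/100. \tag{9}$$

*The distribution.* Choose orthonormal vectors consisting of $e_0$ and $2k_0$ blocks of $rN$ *atoms*. This is possible because $2sN+1\le d$ by (9). Give each atom mass $q$ and give $e_0$ mass $q_0$, where

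$$q=\big(\sqrt{\theta\beta/s}+\sqrt{t/m}\big)^2,\qquad q_0=\big((1-\theta)\beta-4\sqrt{\beta/m}\big)_+ .$$

By (9) the atoms have total mass at most $0.08$, and $q_0\le1/4$. Spread the remaining mass, which exceeds $1/2$, uniformly over the pointers

$$\varepsilon\Big(\frac{e_0}{k_0}+\sum_{e\in F}e\Big),\qquad F\text{ a set of $r$ atoms from one block}.$$

Their number $M=2k_0\binom{rN}r$ is at most $m/50$. For $r=1$ this follows from (9). For $r\ge2$ we must have $k_0=k$, so (8) gives $2\le rt\le\theta\ln(1+m/k)$. Then

$$M\le2k(eN)^r\le2ke^{46rt}\le2k\sqrt{1+m/k}\le m/50 .$$

*The sample.* Call an atom *light* if it occurs fewer than $m\theta\beta/s$ times. By Lemma 5.1, the number $Y$ of light atoms in a block has mean at least $rNe^{-38t}\ge400r$. Given the count of one atom, the count of another is binomial with a number of trials that decreases in the first count. The indicators of lightness are therefore negatively correlated, and $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $P(Y<r)\le4/\mathbb EY\le1/100$.

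Call a block *good* if $Y\ge r$ and the pointer to its first $r$ light atoms occurs in the sample. Condition on the sample with the identities of the pointers erased. The required pointer is then determined, while the erased identities are independent and uniform. Averaging over the number of pointer draws, the probability that $Y\ge r$ and the required pointer is absent is at most $(1-1/(2M))^m\le e^{-25}$.

Each block thus fails to be good with probability at most $1/50$. By Markov's inequality, at least $k_0$ blocks are good with probability at least $24/25$. By Chebyshev's inequality, $e_0$ occurs at most $m(1-\theta)\beta$ times with probability at least $15/16$. Both events hold with probability greater than $1/2>\delta$.

*The hyperplane.* On these events, add the required pointers of $k_0$ good blocks and divide by $\varepsilon$. The resulting $v$ is $k$-sparse and equals $e_0$ plus $s$ light atoms. Hence $\|v\|^2=s+1\le\rho/2$ and $\hat q<\beta$. The error is at least

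$$q_0+sq\ge\beta-4\sqrt{\frac\beta m}+2\sqrt{\frac{\theta\beta st}m}+\frac{st}m\ge\beta+\sqrt{\frac{\theta\beta st}m}+\frac{st}m,$$

since $\theta st\ge16$. Inequality (8) completes the proof. $\square$

We have not optimised $c$. In the following regime, however, the leading constant can be identified.

**Proposition 5.3.** *Fix $\delta\in(0,1)$. Let $d=\infty$, $0<\beta\le1/m$ and $m/k\to\infty$. The bound of Theorem 4.5(ii) is at most $(1+o(1))\frac km\ln\frac mk$, and no bound valid for all distributions and all the hyperplanes in that statement has a smaller leading constant.*

*Proof.* The upper estimate follows from (3). For the converse, fix $\theta\in(0,1)$, and put $q=(1-\theta)\ln(m/k)/m$ and $N=\lfloor1/(2q)\rfloor$. Give mass $q$ to each of $N$ orthonormal atoms $e_j$ and to each pointer $\varepsilon e_j$. Put the remaining mass at the origin.

The number of unseen atoms has mean $N(1-q)^m$, and

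$$\frac{N(1-q)^m}k\sim\frac{(m/k)^\theta}{2(1-\theta)\ln(m/k)}\to\infty .$$

Its variance is at most its mean, so at least $2k$ atoms are unseen with probability tending to one. By the conditioning argument above, the expected number of absent pointers among those of the first $2k$ unseen atoms is at most $2k(1-q)^m=o(k)$. So, with probability tending to one, there are $k$ unseen atoms whose pointers occur in the sample.

Let $v$ be the sum of these atoms, and let $S_{\mathbf i}$ contain one occurrence of each of their pointers. For small $\varepsilon$, the hyperplane $(v,1-\varepsilon)/\|v\|$ has $\hat\gamma>0$ and $\hat\beta\le\beta$ on $S\setminus S_{\mathbf i}$. Its error is $kq$, and $\theta$ was arbitrary. $\square$

## 6 CONCLUSIONS

In the range of Theorem 5.2, we have determined up to absolute constants how far the error of a sparse kernel hyperplane can exceed a prescribed bound on its plug-in Cantelli estimate. Sparsity, dimension and radius enter only through the quantity (1). Bounded support is unnecessary when either the sparsity or the dimension is small relative to $m$.

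Two limitations remain. First, the lower bounds concern statements that hold for all admissible hyperplanes, as the theorem of Diethe et al. does. They do not show that the greedy rule of MPKFDA selects a worst one. Second, the simultaneous bound assumes $d\ge\ln m$. This covers every infinite-dimensional feature space, but we have not shown that the assumption is needed.

## References

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

S. Cousins and J. Shawe-Taylor. High-probability minimax probability machines. *Machine Learning*, 106, 2017.

T. Diethe, Z. Hussain, D. R. Hardoon, and J. Shawe-Taylor. Matching pursuit kernel Fisher discriminant analysis. In *AISTATS*, 2009.

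R. A. Fisher. The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7, 1936.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. I. Jordan. A robust minimax approach to classification. *JMLR*, 3, 2003.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California Santa Cruz, 1986.

S. Mika, G. Rätsch, J. Weston, B. Schölkopf, and K.-R. Müller. Fisher discriminant analysis with kernels. In *NNSP*, 1999.

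M. Minervini, N. Liu, and M. M. Wilde. Bose–Einstein thermal operators for semidefinite optimization. arXiv:2605.27228, 2026.

J. G. Saw, M. C. K. Yang, and T. C. Mo. Chebyshev inequality with estimated mean and variance. *The American Statistician*, 38, 1984.

J. Shawe-Taylor and N. Cristianini. Estimating the moments of a random vector. In *GRETSI*, 2003.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41, 2013.

B. Stellato, B. P. G. Van Parys, and P. J. Goulart. Multivariate Chebyshev inequality with estimated mean and variance. *The American Statistician*, 71, 2017.

J. A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.

Y.-S. Wu, A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin. Chebyshev–Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In *NeurIPS*, 2021.
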